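\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\bE{\mathbb E}
\def\bM{\mathbb M}
\def\bN{\mathbb N}
\def\bP{\mathbb P}
\def\bQ{\mathbb Q}
\def\bR{\mathbb R}
\def\calE{\mathcal E}
\def\calF{\mathcal F}
\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}
\newcommand{\KLon}[3]{\mathrm{D}_{\mathrm{KL}}^{#1}(#2\,\|\,#3)}

\title{Markovian Projection of Reflected Bridges for Arbitrary Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Markovian fitting computes a Schrödinger bridge by repeatedly replacing a mixture of reference bridges with a Markov process.
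For reflected references, Häggbom, Nilsson, Nyquist and Andén justify this step when the endpoint coupling has a smooth positive density and the equations involved are assumed to be well posed.
We remove these hypotheses.
On every bounded Lipschitz domain, with a bounded measurable drift, the projection exists and preserves the marginals for \emph{every} coupling.
It satisfies an exact Pythagorean identity against \emph{every} Markov path measure, and its divergence from the mixture is the mutual information of the coupling up to a bounded error.
The identity needs no diffusion structure: it holds for any continuous process at finite divergence from the Markov class.
For reflected Brownian motion on $[0,1]^d$ we also determine the contraction factor of the projection up to universal constants.
It passes from $1$ to $0$ at noise variance $(2/\pi^2)\log d+O(1)$.
\end{abstract}

\section{Introduction}

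Schrödinger bridges (SB) give a stochastic transport between two distributions $\pi_0$ and $\pi_1$ that can be learned from unpaired samples.
A leading method for computing them is iterative Markovian fitting (IMF) \citep{shi,peluchetti}, together with its online variant $\alpha$-IMF \citep{debortoli}.
Its central step is the \emph{Markovian projection}, which turns a mixture of reference bridges into a Markov process with the same one-time marginals.

When the data lie in a bounded domain, it is natural to reflect the reference process at the boundary.
\citet{haggbom} bring IMF to this setting.
Their main theoretical result, Proposition~4.1, says that a certain reflected SDE has the marginals of the mixture and is the closest reflected diffusion to it in KL divergence.
The result assumes that the reflected SDEs involved are well posed, and that the coupling has a positive and smooth density with respect to the reference.
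The second assumption excludes targets that vanish on part of the domain, such as a checkerboard.
It also excludes images with saturated pixels, empirical measures and deterministic pairings.

Our aim is a projection theorem with no hypothesis on the coupling and with stronger conclusions.
We construct the projection as a limit of finite gluings, and derive its SDE afterwards.
Theorem~\ref{thm:main} is the resulting statement for reflected diffusions.
Theorem~\ref{thm:general} is the part that holds for arbitrary processes.
Theorem~\ref{thm:cube} measures how much closer one projection brings a mixture to the SB on the unit cube.

\paragraph{Notation}
A path measure is a probability measure on $C([0,1],D)$, and $X$ is the coordinate process.
We put $\calF_{s,t}=\sigma(X_r:s\le r\le t)$ and $\calF_t=\calF_{0,t}$.
The laws of $X_t$ and $(X_s,X_t)$ under $\bP$ are $\bP_t$ and $\bP_{s,t}$.
A path measure is \emph{Markov} if, for every $t$, the fields $\calF_{0,t}$ and $\calF_{t,1}$ are conditionally independent given $X_t$.
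The divergence between restrictions to $\calF_{s,t}$ is $\mathrm D_{\mathrm{KL}}^{[s,t]}$, and $I$ denotes mutual information.
Identities between divergences are understood in $[0,\infty]$.
For a signed measure, $\|\cdot\|$ is the total variation norm.
The positive constants $c$ and $C$ may change from line to line.

\section{Related work}

\subsection{Bridge matching and Markovian projections}

Matching the marginals of an Itô process by conditioning its coefficients on the current state goes back to \citet{gyongy}.
Markov diffusions with given marginals and a drift of finite energy were constructed by \citet{mikami} and \citet{cl94,cl96}; Proposition~\ref{prop:drift} below is close to those results.
For unreflected bridge mixtures, \citet{shi} prove marginal preservation and a Pythagorean identity among diffusions, under regularity assumptions; see also \citet{peluchetti}.
The projection on a fixed time grid is used by \citet{gushchin}.

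Several of our tools are borrowed.
Making a process Markov at finitely many times is studied by \citet{boubel}.
That this operation lowers the entropy relative to a Markov measure is used by \citet{leonard14} and \citet{baradat}.
For log-convex families, \citet{csiszar} construct generalized reverse projections and prove a Pythagorean \emph{inequality}, which can be strict.
The first step of our proof follows their pattern.
The additional work is to prove equality for the Markov class in continuous time, and to treat mixtures of infinite entropy.

\citet{gentiloni} prove contraction of the Markovian projection for unreflected references, long horizons and strongly or weakly log-concave marginals.
\citet{sokolov} obtain a geometric rate for IMF on finite state spaces.

\subsection{Reflected dynamics}

Reflection was used in diffusion models by \citet{lou}, and in the SB problem by \citet{caluya} and \citet{deng}.
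The closest work to ours is \citet{haggbom}.
Well-posedness of reflected SDEs with irregular drift is studied by \citet{yang} and \citet{wang}, under smoothness, convexity or exterior ball conditions on the domain.
We do not use these results.
We rely on the construction of reflected Brownian motion (RBM) in Lipschitz domains by \citet{bh90,bh91}.

\section{Reflected Schrödinger bridge matching}\label{sec:setting}

Let $D$ be the closure of a bounded connected open subset of $\bR^d$ with Lipschitz boundary.
Let $\mu:[0,1]\times D\to\bR^d$ be bounded and Borel.
Let $\sigma:[0,1]\to(0,\infty)$ be Borel, with $\sigma$ and $1/\sigma$ bounded.
The reference $\bQ$ is the law of
\begin{equation}\label{eq:ref}
 dX_t=\mu(t,X_t)\,dt+\sigma(t)\,dW_t+n(X_t)\,dL_t,\qquad X_0\sim\pi_0,
\end{equation}
obtained from RBM by a time change and a Girsanov transformation.
Here $n$ is the inward normal and $L$ is the boundary local time.

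We show in Appendix~\ref{app:kernel} that $\bQ$ has a positive transition density $q_{s,t}(x,y)$, continuous in $y$ and weakly differentiable in $x$.
For all $x,y\in D$ it has a bridge $\bQ^{x,y}$.
On $\calF_T$, $T<1$, this bridge has density
\begin{equation}\label{eq:bridge}
 q_{T,1}(X_T,y)/q_{0,1}(x,y)
\end{equation}
with respect to the reference started at $x$.

Every coupling $\Pi_{0,1}$ of $\pi_0$ and $\pi_1$ therefore defines a \emph{bridge mixture} $\Pi=\int\bQ^{x,y}\,\Pi_{0,1}(dx,dy)$.
Put $S_t=\nabla_x\log q_{t,1}(X_t,X_1)$ and
\[
 u(t,X_0,X_t)=\sigma^2(t)\,\bE_\Pi[S_t\mid X_0,X_t],\qquad
 v^*(t,X_t)=\sigma^2(t)\,\bE_\Pi[S_t\mid X_t].
\]
The projected equation is
\begin{equation}\label{eq:proj}
 dX_t=(\mu+v^*)(t,X_t)\,dt+\sigma(t)\,dW^*_t+n(X_t)\,dL_t,\qquad X_0\sim\pi_0.
\end{equation}
We use weak solutions in the sense of Girsanov.
A path measure $\bM$ \emph{solves} \eqref{eq:proj} if $\bM_0=\pi_0$, if $\bM\ll\bQ$ on $\calF_T$ for each $T<1$, and if $W^*=W-\int_0^\cdot\sigma^{-1}v^*\,dt$ is an $\bM$-Brownian motion on $[0,1)$.
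One IMF step solves \eqref{eq:proj} and then forms the bridge mixture of the resulting endpoint law.

\section{Markovian projection without regularity}

\subsection{Extension to arbitrary couplings}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\Pi_{0,1}$ be any probability measure on $D\times D$.
Exactly one path measure $\bM^*$ solves \eqref{eq:proj}.
It is Markov, $\bE_{\bM^*}\int_0^1|v^*(t,X_t)|\,dt<\infty$, and the following hold.
\begin{enumerate}[(i)]
\item $\bM^*_t=\Pi_t$ for all $t\in[0,1]$. Moreover, for every Borel $f\ge0$,
\[
 \bE_{\bM^*}\int_{[0,1)} f(t,X_t)\,dL_t=\bE_{\Pi}\int_{[0,1)} f(t,X_t)\,dL_t .
\]
\item For every Markov path measure $\bM$ and every $T\in(0,1]$,
\[
 \KLon{[0,T]}{\Pi}{\bM}=\KLon{[0,T]}{\Pi}{\bM^*}+\KLon{[0,T]}{\bM^*}{\bM}.
\]
\item For every $T\in(0,1]$,
\[
 \KLon{[0,T]}{\Pi}{\bM^*}=\frac12\int_0^T\frac{1}{\sigma^2(t)}\,\bE_\Pi|u(t,X_0,X_t)-v^*(t,X_t)|^2\,dt,
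\]
and this is finite when $T<1$.
\item There is a constant $C$, depending only on $D$, $\mu$ and $\sigma$, such that
\[
 I_\Pi(X_0;X_1)-C\le\KL{\Pi}{\bM^*}\le I_\Pi(X_0;X_1)+C.
\]
\end{enumerate}
\end{theorem}

Thus $\inf_\bM\KL{\Pi}{\bM}$, taken over all Markov measures, is finite exactly when the coupling has finite mutual information.
In that case $\bM^*$ is the unique minimizer.
In all cases it is the unique minimizer on each $[0,T]$ with $T<1$.

All proofs are in Appendix~\ref{app}.
Singular couplings can be handled because each \emph{half} of a bridge mixture has a bounded density with respect to a Markov measure, even when the whole mixture is singular.
The next result shows that such piecewise control is enough.

\subsection{General path measures}

Let $\tau=\{0=t_0<\dots<t_m=1\}$ be a partition.
For a path measure $\bP$, let $\bP^i_x$ be the conditional law of $(X_t)_{t\in[t_{i-1},t_i]}$ given $X_{t_{i-1}}=x$.
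The \emph{gluing} $\bP^\tau$ starts from $\bP_0$ and concatenates pieces drawn from these kernels.
It is the unique law that agrees with $\bP$ on each $\calF_{t_{i-1},t_i}$ and has the Markov property at the points of $\tau$.
Limits in $\tau$ are taken along refinement.

\begin{theorem}\label{thm:general}
Let $D$ be any Polish space and $\Pi$ any path measure.
A Markov measure $\bM^*$ with $\KL{\Pi^\tau}{\bM^*}\to0$ exists if and only if
\begin{equation}\label{eq:adm}
 \KL{\Pi^{\tau_0}}{\bM'}<\infty\quad\text{for some partition $\tau_0$ and some Markov $\bM'$.}
\end{equation}
It is then unique, and the following hold.
\begin{enumerate}[(i)]
\item $\bM^*_t=\Pi_t$ for all $t$.
If $A_{s,t}\ge0$ are $\calF_{s,t}$-measurable and satisfy $A_{r,t}=A_{r,s}+A_{s,t}$ a.s.\ under $\Pi$ and $\bM^*$, then $\bE_{\bM^*}A_{0,1}=\bE_\Pi A_{0,1}$.
\item $\KL{\Pi}{\bM}=\KL{\Pi}{\bM^*}+\KL{\bM^*}{\bM}$ for every Markov $\bM$.
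\item $\KL{\Pi}{\bM^*}=\sup_\tau\KL{\Pi}{\Pi^\tau}$.
\end{enumerate}
\end{theorem}

Taking $\tau_0=\{0,1\}$ shows that \eqref{eq:adm} holds whenever $\inf_\bM\KL{\Pi}{\bM}$ is finite.
We call $\bM^*$ the \emph{projection} of $\Pi$.
Gluing commutes with time reversal, and with restriction to an interval whose endpoints lie in $\tau$.
Hence the projection commutes with time reversal and with restriction to any closed subinterval.
In particular, for an RBM reference, the forward and backward regressions of \citet{haggbom} define the same path measure for every coupling.

To identify the drift of the projection we use the following property of a Markov measure $\bQ$.
\begin{itemize}
\item[(R)] The completed canonical filtration carries a Brownian motion $W$ such that $W_t-W_s$ is $\calF_{s,t}$-measurable up to null sets, and every martingale is its initial value plus a stochastic integral against $W$.
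\end{itemize}
Under (R), Girsanov's theorem assigns to each $\bP$ with $\KL{\bP}{\bQ}<\infty$ an adapted process $\beta^\bP$ such that $W-\int_0^\cdot\beta^\bP dt$ is a $\bP$-Brownian motion and
\begin{equation}\label{eq:girsanov}
 \KL{\bP}{\bQ}=\KL{\bP_0}{\bQ_0}+\frac12\,\bE_\bP\int_0^1|\beta^\bP_t|^2\,dt;
\end{equation}
see \citet{leonard12}.

\begin{proposition}\label{prop:drift}
Let $\bQ$ be a Markov measure satisfying \textup{(R)}, and let $\KL{\Pi}{\bQ}<\infty$.
Put $\bar\beta(t,x)=\bE_\Pi[\beta^\Pi_t\mid X_t=x]$.
Then the projection of $\Pi$ satisfies
\[
 \beta^{\bM^*}_t=\bar\beta(t,X_t),\qquad
 \KL{\Pi}{\bM^*}=\frac12\,\bE_\Pi\int_0^1|\beta^\Pi_t-\bar\beta(t,X_t)|^2\,dt .
\]
\end{proposition}

\subsection{Sharp contraction on the unit cube}

Now let $D=[0,1]^d$, let $\mu=0$ and let $\sigma$ be constant.
This is the case implemented by \citet{haggbom}.
Since $q_{0,1}$ is bounded above and below, any $\pi_0,\pi_1$ have a unique coupling of the form $f(x)g(y)q_{0,1}(x,y)\,\pi_0(dx)\pi_1(dy)$ \citep{nutz}.
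Its bridge mixture is the SB $\bP^*$, which is Markov.
Define
\[
 \eta(d,\sigma)=\sup\frac{\KL{\bM^*}{\bP^*}}{\KL{\Pi}{\bP^*}},
\]
where the supremum runs over all marginals and all their couplings with $0<\KL{\Pi}{\bP^*}<\infty$.
By Theorem~\ref{thm:main}(ii), $\eta\le1$, and $1-\eta$ is the best constant in
\[
 (1-\eta)\,\KL{\Pi}{\bP^*}\le\KL{\Pi}{\bM^*}\le\KL{\Pi}{\bP^*}.
\]

\begin{theorem}\label{thm:cube}
Let $\theta=d\,e^{-\pi^2\sigma^2/2}$ and $\omega(\theta)=\min\{1,\theta^2\log(e+1/\theta)\}$.
There are universal constants $c,C>0$ such that, for all $d\ge2$ and $\sigma>0$,
\[
 c\,\omega(\theta)\le\eta(d,\sigma)\le C\,\omega(\theta)
 \qquad\text{and}\qquad
 \eta(d,\sigma)\ge1-Ce^{-c\theta}.
\]
\end{theorem}

Hence $\eta\to0$ if $\sigma^2-(2/\pi^2)\log d\to+\infty$, and $\eta\to1$ if this difference tends to $-\infty$.
By data processing, one IMF step multiplies the divergence to $\bP^*$ by at most $\eta$.
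By convexity, the factor for $\alpha$-IMF is at most $1-\alpha+\alpha\eta$.

The logarithmic threshold is an effect of reflection.
For an unreflected Brownian reference and data in the same cube, the example in the proof gives $\eta\to1$ whenever $\sigma^2=o(d)$.

\subsection{Limitations and comparison with the regular case}

Parts (i)--(iii) of Theorem~\ref{thm:main} strengthen the three conclusions of \citet[Proposition~4.1]{haggbom}.
They need neither equivalence of $\Pi_{0,1}$ and $\bQ_{0,1}$, nor smoothness of the $h$-transform, nor uniqueness for a Fokker--Planck equation.
Solvability of \eqref{eq:proj} becomes a conclusion.

That paper does not specify the regularity of $\partial D$, and its appendix lets $\sigma$ depend on the state.
When the divergence is finite, Theorem~\ref{thm:general} and Proposition~\ref{prop:drift} cover such references as well.
Indeed, consider a reflected SDE in any domain, with an invertible diffusion matrix and any direction of reflection.
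Suppose that its solution is unique in law, is Markov, and spends no time on the boundary.
Then $dW=1_{\{X\notin\partial D\}}\sigma^{-1}(dX-\mu\,dt)$, and uniqueness in law gives martingale representation \citep{jacod}.
So (R) holds.

For singular couplings we do use the Lipschitz condition, through bounds on the heat kernel.
Uniqueness in Theorem~\ref{thm:main} refers to the weak solutions of Section~\ref{sec:setting}, and we make no claim about pathwise uniqueness.

\section{Discussion}

On a bounded Lipschitz domain, reflected IMF is well defined from any initial coupling, and each of its Markovian steps is an exact information projection.
On the cube, the worst-case effect of such a step is governed by the single parameter $d\,e^{-\pi^2\sigma^2/2}$.
These statements concern exact projections.
They do not account for the errors of regression and time discretization, nor do they provide efficient bridge samplers beyond the cube.

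\appendix
\section{Theory and proofs}\label{app}

We use the standard properties of relative entropy: the chain rule, joint convexity, joint lower semicontinuity and Pinsker's inequality.
We also use the Donsker--Varadhan formula
\[
 \KL{P}{N}=\sup_{f\text{ bounded}}\big(\bE_Pf-\log\bE_Ne^f\big).
\]

\subsection{Gluing and the Pythagorean identity}

The first lemma is the known identity on a finite grid.

\begin{lemma}\label{lem:grid}
If $\bM=\bM^\tau$, then for every path measure $\bP$,
\begin{align}
 \KL{\bP}{\bM}&=\KL{\bP}{\bP^\tau}+\KL{\bP^\tau}{\bM},\label{eq:grid}\\
 \KL{\bP^\tau}{\bM}&=\KL{\bP_0}{\bM_0}+\sum_{i=1}^m\int\KL{\bP^i_x}{\bM^i_x}\,\bP_{t_{i-1}}(dx).\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:chain} is the chain rule.
In the chain rule for $\KL{\bP}{\bM}$, the $i$th term compares the law of the $i$th piece given the whole past with $\bM^i_{X_{t_{i-1}}}$.
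It equals the $i$th term of \eqref{eq:chain} plus the conditional mutual information of the piece and the past given $X_{t_{i-1}}$.
These extra terms do not depend on $\bM$, and the choice $\bM=\bP^\tau$ shows that they sum to $\KL{\bP}{\bP^\tau}$.
\end{proof}

The second lemma is an approximate triangle inequality.
Comparisons of this kind under a bounded likelihood ratio are familiar in statistics \citep[cf.][]{birge}.
We need the last coefficient to be close to one.

\begin{lemma}\label{lem:triangle}
Let $P,N,M$ be probability measures with $\delta N\le M$, and let $\delta,\lambda\in(0,1]$. Then
\[
 \KL{P}{M}\le(1+1/\lambda)\,\KL{P}{N}+(1+\lambda/\delta^2)\,\KL{N}{M}.
\]
\end{lemma}

\begin{proof}
Let $a=\log(dN/dM)$, so that $a\le\log(1/\delta)$. Taylor's formula gives
\[
 e^{\lambda a}-1-\lambda a\le\frac{\lambda^2a^2}{2\delta}\le\frac{\lambda^2}{\delta^2}\,(e^{-a}-1+a).
\]
Since $\bE_Ne^{-a}\le1$, it follows that $\log\bE_Ne^{\lambda a}\le\lambda(1+\lambda/\delta^2)\KL{N}{M}$.
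We may assume $\KL{P}{N}<\infty$.
Then $\KL{P}{M}=\KL{P}{N}+\bE_Pa$, and $\lambda\bE_Pa\le\KL{P}{N}+\log\bE_Ne^{\lambda a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition \eqref{eq:adm} is clearly necessary, and uniqueness follows from Pinsker's inequality.
In Steps 1 and 2 we assume that $\KL{\Pi}{\bM'}<\infty$ for a Markov $\bM'$.
We write $\bN$ for the measure $\bM^*$ being constructed.

\emph{Step 1: the limit and one inequality.}
By \eqref{eq:grid}, the number $\Delta=\sup_\tau\KL{\Pi}{\Pi^\tau}$ is finite.
For $\tau\subset\tau'$, the same identity with $\bM=\Pi^{\tau'}$ gives
\[
 \KL{\Pi^\tau}{\Pi^{\tau'}}=\KL{\Pi}{\Pi^{\tau'}}-\KL{\Pi}{\Pi^\tau}\le\Delta-\KL{\Pi}{\Pi^\tau}.
\]
So $\KL{\Pi}{\Pi^\tau}$ increases to $\Delta$, and $(\Pi^\tau)$ is Cauchy in total variation.
Its limit $\bN$ has the marginals of $\Pi$.
Lower semicontinuity in $\tau'$ gives $\KL{\Pi^\tau}{\bN}\to0$.

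For fixed $\tau$, the map $\bP\mapsto\bP^\tau$ is continuous in total variation, because
\[
 \int\|\bP^i_x-\widetilde\bP^i_x\|\,\bP_{t_{i-1}}(dx)\le2\|\bP-\widetilde\bP\|.
\]
This map fixes $\Pi^{\tau'}$ for all $\tau'\supset\tau$, so it fixes $\bN$.
Hence $\bN$ is Markov.
Taking limits in \eqref{eq:grid} now gives $\KL{\Pi}{\bN}=\Delta$ and, by lower semicontinuity,
\[
 \KL{\Pi}{\bM}\ge\Delta+\KL{\bN}{\bM}\qquad\text{for every Markov }\bM.
\]

\emph{Step 2: the opposite inequality.}
Let $\bM$ be Markov. We may assume that $H=\KL{\bN}{\bM}$ is finite.
The idea is to mix a little of $\bN$ into each kernel of $\bM$.
This makes Lemma~\ref{lem:triangle} applicable, and it changes $\bM$ only slightly on the paths that $\Pi$ sees, however fine the partition is.

For $\delta\in(0,1)$, choose $\tau=\tau(\delta)$ with $\KL{\Pi^\tau}{\bN}\le\delta^4$, and fix versions of the kernels.
Let $\bM_\delta$ start from $\bM_0$ and concatenate the kernels
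\[
 K^i_x=(1-\delta)\,\bM^i_x+\delta\,\bN^i_x .
\]
Put $k_i(x)=\KL{\bN^i_x}{\bM^i_x}$. By convexity,
\begin{equation}\label{eq:convex}
 \KL{\bN^i_x}{K^i_x}\le k_i(x),\qquad \KL{K^i_x}{\bM^i_x}\le\delta\,k_i(x).
\end{equation}
Apply Lemma~\ref{lem:triangle} to $(\Pi^i_x,\bN^i_x,K^i_x)$ with $\lambda=\delta^3$.
Integrate against $\Pi_{t_{i-1}}=\bN_{t_{i-1}}$ and sum over $i$.
By \eqref{eq:chain} and \eqref{eq:convex},
\[
 \KL{\Pi^\tau}{\bM_\delta}\le(1+\delta^{-3})\delta^4+(1+\delta)H.
\]
With \eqref{eq:grid}, this gives
\begin{equation}\label{eq:limsup}
 \limsup_{\delta\to0}\KL{\Pi}{\bM_\delta}\le\Delta+H.
\end{equation}

Next let $G_\delta=\{\sum_ik_i(X_{t_{i-1}})\le\delta^{-1/2}\}$.
By \eqref{eq:chain} and Markov's inequality, $\bN(G_\delta^c)\le H\delta^{1/2}$.
Since $\Pi\ll\bN$, also $\Pi(G_\delta^c)\to0$.
Let $\widehat\bM_\delta$ start from $\bM_0$ and draw its $i$th piece from $K^i$ if $\sum_{j\le i}k_j(X_{t_{j-1}})\le\delta^{-1/2}$, and from $\bM^i$ otherwise.
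Then $\widehat\bM_\delta$ and $\bM_\delta$ have the same restriction to $G_\delta$.
The chain rule and \eqref{eq:convex} give $\KL{\widehat\bM_\delta}{\bM}\le\delta^{1/2}$, so $\widehat\bM_\delta\to\bM$ in total variation.

Let $f$ be bounded and $R>0$.
Use the test function equal to $f$ on $G_\delta$ and to $-R$ elsewhere:
\[
 \KL{\Pi}{\bM_\delta}\ge\bE_\Pi[f1_{G_\delta}]-R\,\Pi(G_\delta^c)-\log\big(\bE_{\widehat\bM_\delta}e^f+e^{-R}\big).
\]
Let $\delta\to0$, then $R\to\infty$, and take the supremum over $f$.
We obtain $\liminf_{\delta\to0}\KL{\Pi}{\bM_\delta}\ge\KL{\Pi}{\bM}$.
Together with \eqref{eq:limsup} and Step 1, this proves (ii).

\emph{Step 3: the general case.}
Under \eqref{eq:adm}, apply Steps 1 and 2 to $\Pi^{\tau_0}$.
It has the marginals of $\Pi$, and its gluing along any $\tau\supset\tau_0$ is $\Pi^\tau$.
This yields $\bN$.
Add $\KL{\Pi}{\Pi^{\tau_0}}$ to both sides of identity (ii) for $\Pi^{\tau_0}$.
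By \eqref{eq:grid}, the result is identity (ii) for $\Pi$.
Taking the limit in \eqref{eq:grid} with $\bM=\bN$ gives (iii).

\emph{Step 4: additive functionals.}
Write $A=A_{0,1}$ and $A_i=A_{t_{i-1},t_i}$.
For fine $\tau$ we have $\Pi^\tau\ll\bN$, so $\bE_{\Pi^\tau}A=\sum_i\bE_\Pi A_i=\bE_\Pi A$.
Therefore
\[
 \bE_\bN[A\wedge R]=\lim_\tau\bE_{\Pi^\tau}[A\wedge R]\le\bE_\Pi A,
\]
and $\bE_\bN A\le\bE_\Pi A$.

Conversely, for $0\le g\le R$ and $\lambda>0$, the Donsker--Varadhan formula and convexity of the exponential give
\[
 \bE_Pg\le\frac1\lambda\KL{P}{N}+\frac{e^{\lambda R}-1}{\lambda R}\,\bE_Ng .
\]
Apply this to $g=A_i\wedge R$, $P=\Pi^i_x$ and $N=\bN^i_x$, then integrate and sum:
\[
 \bE_\Pi[A\wedge R]\le\sum_i\bE_\Pi[A_i\wedge R]\le\frac1\lambda\KL{\Pi^\tau}{\bN}+\frac{e^{\lambda R}-1}{\lambda R}\,\bE_\bN A.
\]
Take the limit in $\tau$, then let $\lambda\to0$, and finally let $R\to\infty$.
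\end{proof}

\subsection{The drift of the projection}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
By \eqref{eq:grid} and Theorem~\ref{thm:general}, the divergences of $\Pi^\tau$ and $\bM^*$ from $\bQ$ are at most $\KL{\Pi}{\bQ}$.
In particular $\gamma=\beta^{\bM^*}$ is defined.
As $h\downarrow0$,
\[
 \frac1h\,\bE_{\bM^*}[W_{t+h}-W_t\mid\calF_t]=\frac1h\,\bE_{\bM^*}\Big[\int_t^{t+h}\gamma_r\,dr\Bigm|\calF_t\Big]\longrightarrow\gamma_t
\]
in $L^2(dt\otimes\bM^*)$.
By (R) and the Markov property of $\bM^*$, the left side is a function of $X_t$.
Hence $\gamma_t=\gamma(t,X_t)$.

For a bounded Borel vector field $f$, let $J=\int_0^1f(t,X_t)\cdot dW_t$.
The integral over $[s,t]$ is $\calF_{s,t}$-measurable, so $\bE_{\Pi^\tau}J=\bE_\Pi J$.
Since $\bE_\bQ e^{cJ^2}<\infty$ for some $c>0$, the entropy bound gives $\sup_\tau\bE_{\Pi^\tau}J^2<\infty$.
Convergence in total variation then implies $\bE_{\bM^*}J=\bE_\Pi J$.
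As the marginals agree, this says
\[
 \int_0^1\!\!\int f\cdot\gamma\,d\Pi_t\,dt=\int_0^1\!\!\int f\cdot\bar\beta\,d\Pi_t\,dt .
\]
So $\gamma=\bar\beta$.
Finally, Theorem~\ref{thm:general}(ii) and \eqref{eq:girsanov} give
\[
 \KL{\Pi}{\bM^*}=\KL{\Pi}{\bQ}-\KL{\bM^*}{\bQ}=\frac12\,\bE_\Pi\int_0^1\big(|\beta^\Pi_t|^2-|\bar\beta(t,X_t)|^2\big)\,dt.
\]
The claimed formula follows from the orthogonality of conditional expectation.
\end{proof}

\subsection{Doob's $h$-transform on a Lipschitz domain}\label{app:kernel}

Put $\Sigma=\int_0^1\sigma^2dt$.
The change of variables $t\mapsto\Sigma^{-1}\int_0^t\sigma^2dr$, $x\mapsto\Sigma^{-1/2}x$ preserves the hypotheses and the conclusions of Theorem~\ref{thm:main}.
We therefore take $\sigma=1$ here and in Appendix~\ref{app:main}.

We use the following published facts about RBM in a bounded Lipschitz domain.
\begin{enumerate}[(a)]
\item It is a continuous Feller process on $D$, and from every starting point $dX=dB+n(X)\,dL$ for a Brownian motion $B$.
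Its density $p_t(x,y)$ is symmetric, continuous and positive on $(0,\infty)\times D\times D$, and $p_t\le C_0t^{-d/2}$ for $t\le1$ \citep{bh90,bh91,gyrya}.
\item If $\phi$ is a Neumann eigenfunction with $-\frac12\Delta\phi=\lambda\phi$, then for the stationary process $d\phi(X)=-\lambda\phi(X)\,dt+\nabla\phi(X)\cdot dB$.
This is Fukushima's decomposition \citep[Chapter~5]{fot}.
\item For all $s<t$ and $x,y\in D$, there is a Markov bridge from $(s,x)$ to $(t,y)$.
On $\calF_{s,r}$, $r<t$, it has density $Z_r=p_{t-r}(X_r,y)/p_{t-s}(x,y)$ with respect to RBM.
Its time reversal is the bridge from $y$ to $x$, so its paths are continuous on $[s,t]$ \citep{fpy}.
\end{enumerate}
On $[s,t]$, the reference is RBM weighted by
\[
 \calE_{s,t}=\exp\Big(\int_s^t\mu\cdot dB-\frac12\int_s^t|\mu|^2\,dr\Big),
\]
and $W=B-\int\mu\,dr$.
We take a version of the stochastic integral that is common to all starting points.

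\begin{lemma}\label{lem:rep}
The reference satisfies \textup{(R)}.
For $f$ bounded and Borel, the function $h(r,x)=\bE_\bQ[f(X_t)\mid X_r=x]$ belongs to $L^2([0,t],H^1(D))$, and
\[
 \bE_\bQ[f(X_t)\mid\calF_r]=h(0,X_0)+\int_0^r\nabla h(s,X_s)\cdot dW_s .
\]
\end{lemma}

\begin{proof}
The process spends no time on $\partial D$, so $dB=1_{\{X\notin\partial D\}}dX$.
This gives the measurability required in (R).

Let $g\in L^2([0,t],H^1)\cap C([0,t],L^2)$ be the variational solution of the Neumann problem
\[
 \partial_rg+\tfrac12\Delta g+\mu\cdot\nabla g=0,\qquad g(t,\cdot)=f.
\]
Let $\mathsf P_k$ be the projection onto the first $k$ eigenfunctions.
By (b), for stationary RBM,
\[
 d(\mathsf P_kg)(r,X_r)=\nabla \mathsf P_kg\cdot dB-\mathsf P_k(\mu\cdot\nabla g)\,dr.
\]
In integrated form, every term converges in $L^2$ as $k\to\infty$. Thus
\begin{equation}\label{eq:rep}
 f(X_t)=g(s,X_s)+\int_s^t\nabla g(r,X_r)\cdot dW_r .
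\end{equation}
For $s>0$, the measure $\bQ$ is equivalent to stationary RBM on $\calF_{s,t}$.
Its density is square integrable, because $p_s$ is bounded and $\calE_{0,t}$ has all moments.
So \eqref{eq:rep} holds under $\bQ$, and $\bE_\bQ(\int_s^t|\nabla g|^2dr)^{1/2}<\infty$.
The stochastic integral is therefore a true martingale, and $g=h$ almost everywhere.

Letting $s\downarrow0$ and using Blumenthal's zero--one law gives the stated formula.
By backward induction, every product $f_1(X_{t_1})\cdots f_m(X_{t_m})$ of bounded functions is a function of $X_0$ plus a stochastic integral.
Such products span a dense subspace of $L^2(\bQ)$, which proves (R).
\end{proof}

\begin{lemma}\label{lem:kernel}
The reference has a transition density $q_{s,t}(x,y)$ that is continuous in $y$ and satisfies the Chapman--Kolmogorov equations everywhere.
We have $q_{s,t}\le C(t-s)^{-d/2}$, and $q_{s,t}\ge c_\varepsilon>0$ when $t-s\ge\varepsilon$.
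The bridges $\bQ^{x,y}$ exist for all $x,y\in D$ and satisfy \eqref{eq:bridge}.
\end{lemma}

\begin{proof}
Let $\bE$ denote expectation under the RBM bridge from $(s,x)$ to $(t,y)$.
Put $\ell=t-s$ and $\Lambda=\log(C_0\ell^{-d/2}/p_\ell(x,y))\ge0$.
By Lemma~\ref{lem:rep} with $\mu=0$, we have $dZ_r=Z_rU_r\cdot dB_r$, where $U_r=\nabla\log p_{t-r}(X_r,y)$.
Under the bridge, $\widetilde B=B-\int U\,dr$ is a Brownian motion.
Moreover,
\[
 Z_r^{-1/2}\exp\Big(\frac18\int_s^r|U|^2\Big)=\exp\Big(-\frac12\int_s^rU\cdot d\widetilde B-\frac18\int_s^r|U|^2\Big)
\]
has expectation at most one.

Let $r_k=t-2^{-k}\ell$ and $Y_k=\int_s^{r_k}|U|^2dr$.
Since $Z_{r_k}\le e^\Lambda2^{kd/2}$, we get $\bE e^{Y_k/8}\le e^{\Lambda/2}2^{kd/4}$.
By Jensen's inequality, the sub-Gaussian norm of $Y_k^{1/2}$ is at most $C\sqrt{1+\Lambda+k}$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:dyadic}
 \int_s^t|U|\,dr\le\sum_{k\ge1}(2^{-k}\ell)^{1/2}\,Y_k^{1/2}.
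\end{equation}
It follows that
\[
 \log\calE_{s,r}=\int_s^r\mu\cdot d\widetilde B+\int_s^r\big(\mu\cdot U-\tfrac12|\mu|^2\big)
\]
converges as $r\uparrow t$, almost surely and in sub-Gaussian norm.
The limit $\log\calE_{s,t}$ has sub-Gaussian norm at most $C\sqrt{\ell(1+\Lambda)}$.
Hence
\[
 e^{-C\sqrt{\ell(1+\Lambda)}}\le\bE\,\calE_{s,t}\le2e^{C_1\ell(1+\Lambda)}.
\]

Define $q_{s,t}(x,y)=p_\ell(x,y)\,\bE\,\calE_{s,t}$.
This is a transition density of the reference.
If $\ell\ge\varepsilon$, then $\Lambda$ is bounded by (a), so $q_{s,t}$ is bounded above and below.
If $C_1\ell\le1$, then $q_{s,t}\le2e\,p_\ell\,e^\Lambda=2eC_0\ell^{-d/2}$.

For $r<t$, the quantity $\bE\,\calE_{s,r}$ is the RBM expectation of $\calE_{s,r}Z_r$, so it is continuous in $y$.
For fixed $\ell$, its convergence as $r\uparrow t$ is uniform in $y$ by the estimates above.
So $q_{s,t}(x,\cdot)$ is continuous.

Finally, let $\bQ^{x,y}$ be the RBM bridge on $[0,1]$ weighted by $\calE_{0,1}/\bE\,\calE_{0,1}$.
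The Markov property of the RBM bridge and the identity $\calE_{s,t}=\calE_{s,r}\calE_{r,t}$ give both the Chapman--Kolmogorov equations and \eqref{eq:bridge}.
\end{proof}

Apply Lemma~\ref{lem:rep} to $f=q_{T,1}(\cdot,y)$.
It shows that \eqref{eq:bridge} is the stochastic exponential of $\int\nabla\log q_{t,1}(X_t,y)\cdot dW_t$.
Thus $W-\int S\,dt$ is a Brownian motion under $\bQ^{x,y}$.
By \eqref{eq:girsanov} and Lemma~\ref{lem:kernel}, uniformly in $x$ and $y$,
\begin{equation}\label{eq:energy}
 \frac12\,\bE_{\bQ^{x,y}}\int_0^T|S_t|^2dt\le C+\frac d2\log\frac1{1-T},
 \qquad
 \bE_{\bQ^{x,y}}\int_0^1|S_t|\,dt\le C .
\end{equation}
The second bound follows from the first by the splitting used in \eqref{eq:dyadic}.

\subsection{Proving Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We first check \eqref{eq:adm} with $\tau_0=\{0,\frac12,1\}$.
Under $\bQ^{x,y}$, the midpoint $V=X_{1/2}$ has density
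\[
 m^{x,y}(z)=q_{0,1/2}(x,z)\,q_{1/2,1}(z,y)/q_{0,1}(x,y).
\]
By Lemma~\ref{lem:kernel}, the ratio $\Gamma=\sup m/\inf m$, taken over all $x,y,z$, is finite.
By \eqref{eq:bridge}, the two halves of the bridge are independent given $V$.
The conditional law of the first half depends only on $(x,V)$, and that of the second only on $(V,y)$.
So two bridge mixtures with the same $\pi_0$ and $\pi_1$ have density ratio at most $\Gamma$ on $\calF_{0,1/2}$, and also on $\calF_{1/2,1}$.

We compare $\Pi$ with the SB $\bP^*$ between $\pi_0$ and $\pi_1$.
This is the mixture whose coupling has the form $f(x)g(y)q_{0,1}(x,y)\,\pi_0(dx)\pi_1(dy)$; it exists because $q_{0,1}$ is bounded above and below \citep{nutz}.
On $\calF_T$, its density with respect to $\bQ$ is $f(X_0)\int q_{T,1}(X_T,y)g(y)\,\pi_1(dy)$, so it is Markov.
By \eqref{eq:chain},
\begin{equation}\label{eq:halves}
 \KL{\Pi^{\tau_0}}{\bP^*}\le\KLon{[0,1/2]}{\Pi}{\bP^*}+\KLon{[1/2,1]}{\Pi}{\bP^*}\le2\log\Gamma .
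\end{equation}
Let $\bM^*$ be the projection given by Theorem~\ref{thm:general}.
It is a Markov law on $C([0,1],D)$ with the marginals of $\Pi$.
Since projection commutes with restriction, (ii) holds.

Fix $T<1$. On $\calF_T$,
\[
 \frac{d\Pi}{d\bQ}=\int\frac{q_{T,1}(X_T,y)}{q_{0,1}(X_0,y)}\,\Pi_{0,1}(dy\mid X_0),
\]
which is bounded above and below.
So Proposition~\ref{prop:drift} applies on $[0,T]$.
Conditionally on the endpoints, $W$ has drift $S_t$, and hence $\beta^\Pi_t=\bE_\Pi[S_t\mid\calF_t]$.
By Bayes' formula, the law of $X_1$ given $\calF_t$ is proportional to
\[
 q_{t,1}(X_t,y)\,q_{0,1}(X_0,y)^{-1}\,\Pi_{0,1}(dy\mid X_0).
\]
It depends only on $(X_0,X_t)$.
Thus $\beta^\Pi_t=u(t,X_0,X_t)$ and $\bar\beta=v^*$.

It follows that $\bM^*$ solves \eqref{eq:proj} and that (iii) holds for $T<1$.
Paths are continuous, so the fields $\calF_T$, $T<1$, generate $\calF_1$.
Letting $T\uparrow1$ gives (iii) for $T=1$.
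The identity for $L$ follows from Theorem~\ref{thm:general}(i) on $[0,T]$, with $A_{s,t}=\int_s^tf\,dL$, and monotone convergence.
Jensen's inequality and \eqref{eq:energy} give $\bE_{\bM^*}\int_0^1|v^*|\,dt\le C$.

For uniqueness, note that $\int_0^T|v^*(t,X_t)|^2dt$ is finite $\Pi$-a.s.\ by \eqref{eq:energy}, and hence $\bQ$-a.s.
By (R) and Girsanov's theorem, the density process $Z$ of any solution satisfies $Z_0=1$ and $dZ=Z\,v^*\cdot dW$.
This linear equation determines $Z$ on $[0,T]$ for every $T<1$.

It remains to prove (iv). By \eqref{eq:grid},
\[
 \KL{\Pi}{\bM^*}=\KL{\Pi}{\Pi^{\tau_0}}+\KL{\Pi^{\tau_0}}{\bM^*}.
\]
The measure $\bM^*$ is also the projection of $\Pi^{\tau_0}$, so the last term lies in $[0,2\log\Gamma]$ by \eqref{eq:halves}.
The first term is the mutual information of the two halves given $V$.
By the description of their conditional laws above, it equals $I(X_0;X_1\mid V)$.
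The chain rule gives
\[
 I(X_0;X_1\mid V)+I(X_0;V)=I(X_0;X_1)+I(X_0;V\mid X_1).
\]
Both $I(X_0;V)$ and $I(X_0;V\mid X_1)$ are at most $I((X_0,X_1);V)\le\log\Gamma$.
So (iv) holds with $C=3\log\Gamma$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:cube}}

All constants in this subsection are universal.
Rescale time so that the noise is one and the horizon is $T=\sigma^2$.
Put $\lambda=\pi^2/2$.
The kernel $p_t$ is the product over the coordinates of
\begin{equation}\label{eq:cos}
 \mathsf p_t(x,z)=1+2\sum_{j\ge1}e^{-j^2\lambda t}\cos(j\pi x)\cos(j\pi z).
\end{equation}
When $e^{-\lambda t}\le\frac1{10}$, we have $|\mathsf p_t-1|\le3e^{-\lambda t}$ and $|\partial_z\mathsf p_t|\le Ce^{-\lambda t}$.
Let $\epsilon_t=\sqrt d\,e^{-\lambda t}$, so that $\epsilon_t\epsilon_{T-t}=\theta$.
Define $t_1$ by $\epsilon_{t_1}=\frac1{10}$.
If $\theta\le\frac1{100}$, then
\begin{equation}\label{eq:window}
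 \frac T2-t_1=\frac1{2\lambda}\log\frac1{100\,\theta}\ge0 .
\end{equation}

We will use an elementary bound.
Let $F$ be a product of at most $d$ independent factors.
Suppose that each factor has mean one, is at least $\frac13$, and is within $C\epsilon/\sqrt d$ of one, where $\epsilon\le1$. Then
\begin{equation}\label{eq:product}
 \|F-1\|_{L^4}\le C\epsilon,\qquad\|1/F\|_{L^2}\le C .
\end{equation}
Indeed, $\log F$ has mean $O(\epsilon^2)$, and by Hoeffding's inequality it has sub-Gaussian norm $O(\epsilon)$.
By convexity, \eqref{eq:product} also holds for mixtures of such $F$.
For $t\in[t_1,T/2]$ and all $x,y$, it applies to
\begin{align*}
 m_t^{x,y}(z)&=p_t(x,z)\,p_{T-t}(z,y)/p_T(x,y)&&\text{under $dz$, with }\epsilon=\epsilon_t,\\
 F_t^{x,y}(z)&=p_{T-t}(z,y)/p_T(x,y)&&\text{under $p_t(x,z)\,dz$, with }\epsilon=\epsilon_{T-t}.
\end{align*}

The SB is a Markov bridge mixture, so it is its own projection.
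Its drift is therefore $\bar v(t,X_t)=\bE_{\bP^*}[S_t\mid X_t]$.
For $\theta\le\frac1{100}$, Theorem~\ref{thm:main} and Girsanov's theorem give
\begin{equation}\label{eq:split}
 \KLon{[0,T/2]}{\bM^*}{\bP^*}=\KLon{[0,t_1]}{\bM^*}{\bP^*}+\frac12\int_{t_1}^{T/2}\bE_\Pi|v^*-\bar v|^2(t,X_t)\,dt .
\end{equation}

\begin{proof}[Proof of the upper bound]
Since $\eta\le1$, we may assume $\theta\le\frac1{100}$.
Let $\nu=\Pi_{0,T}-\bP^*_{0,T}$, and let $\nu_x$ be the difference of the two conditional laws of $X_T$ given $X_0=x$.
Put $H=\KL{\Pi}{\bP^*}=\KL{\Pi_{0,T}}{\bP^*_{0,T}}$.
Pinsker's inequality gives
\[
 \|\nu\|^2\le\int\|\nu_x\|^2\,\pi_0(dx)\le2H.
\]

We start with the first term of \eqref{eq:split}.
By Theorem~\ref{thm:main}(ii), it is at most $\KLon{[0,t_1]}{\Pi}{\bP^*}$.
This equals $\KL{\Pi_{0,t_1}}{\bP^*_{0,t_1}}$, because the two measures have the same bridges on $[0,t_1]$.
Given $X_0=x$, the two laws of $X_{t_1}$ have densities with respect to $p_{t_1}(x,z)\,dz$ that are mixtures of the functions $F_{t_1}^{x,y}$.
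Their difference is $\int(F_{t_1}^{x,y}-1)\,\nu_x(dy)$.
By \eqref{eq:product} and Cauchy--Schwarz, their $\chi^2$-divergence is at most $C\epsilon_{T-t_1}^2\|\nu_x\|^2$.
Since $\epsilon_{T-t_1}=10\theta$, the first term of \eqref{eq:split} is at most $C\theta^2H$.

Now fix $t\in[t_1,T/2]$.
Let $s(z,y)=\nabla_z\log p_{T-t}(z,y)$, so that $|s|$ and $|\bar v|$ are at most $C\epsilon_{T-t}$.
Let $\rho=\int m_t^{x,y}\,\Pi_{0,T}(dx,dy)$ be the density of $\Pi_t$. Then
\begin{align*}
 \rho(z)\,(v^*-\bar v)(t,z)
 &=\int\big(s(z,y)-\bar v(t,z)\big)\,m_t^{x,y}(z)\,\nu(dx,dy)\\
 &=\int\big(s(z,y)-\bar v(t,z)\big)\,\big(m_t^{x,y}(z)-1\big)\,\nu(dx,dy).
\end{align*}
The first equality holds because the integral against $\bP^*_{0,T}$ vanishes by the definition of $\bar v$.
The second holds because the $y$-marginal of $\nu$ is zero.
By \eqref{eq:product}, the last expression has $L^4(dz)$ norm at most $C\epsilon_{T-t}\epsilon_t\|\nu\|=C\theta\|\nu\|$.
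Hence
\[
 \bE_\Pi|v^*-\bar v|^2\le\|\rho\,(v^*-\bar v)\|_{L^4}^2\,\|1/\rho\|_{L^2}\le C\theta^2H .
\]

By \eqref{eq:window}, the left side of \eqref{eq:split} is at most $C\theta^2\log(1/\theta)H$.
Projection commutes with time reversal, so the same bound holds on $[T/2,T]$.
Both $\bM^*$ and $\bP^*$ are Markov, so $\KL{\bM^*}{\bP^*}$ is at most the sum of the divergences on the two halves.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Split the coordinates into two blocks, of sizes $k=\lfloor d/2\rfloor$ and $d-k$.
Let $\xi$ and $\zeta$ be uniform signs.
Let $X_0$ have all coordinates equal to $(1-\xi)/2$ in the first block and to $\frac12$ in the second.
Let $X_T$ have all coordinates equal to $\frac12$ in the first block and to $(1-\zeta)/2$ in the second.

By symmetry, $p_T(X_0,X_T)$ does not depend on the signs.
So under $\bP^*$ the signs are independent, and so are the two blocks of the process.
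Let $\Pi$ be the mixture with $\xi=\zeta$.
Then $d\Pi/d\bP^*=1+\xi\zeta$ and $\KL{\Pi}{\bP^*}=\log2$.

Write $\bE$ for $\bE_{\bP^*}$, and put $a_t=\bE[\xi\mid X_t]$ and $b_t=\bE[\zeta\mid X_t]$.
These are functions of the first and second block of $X_t$, respectively, and $d\Pi_t/d\bP^*_t=1+a_tb_t$.

\emph{Step 1: information about the signs.}
Let $\kappa_t$ be the mean of $\cos(\pi z)$ at time $t$ under the one-dimensional bridge from $0$ to $\frac12$.
By symmetry about $\frac12$,
\[
 \kappa_t=\frac12\int_0^1\cos(\pi z)\,\big(\mathsf p_t(0,z)-\mathsf p_t(1,z)\big)\,\frac{\mathsf p_{T-t}(z,\frac12)}{\mathsf p_T(0,\frac12)}\,dz .
\]
If $e^{-\lambda t}$ and $e^{-\lambda(T-t)}$ are at most $\frac1{10}$, then the last fraction lies in $[\frac12,2]$.
By \eqref{eq:cos}, the difference of kernels is then within $5e^{-9\lambda t}$ of $4e^{-\lambda t}\cos(\pi z)$. Hence
\begin{equation}\label{eq:kappa}
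 \kappa_t\ge ce^{-\lambda t}.
\end{equation}
For $t=T/2$, this bound holds for all $T>0$.
Indeed, $\kappa_{T/2}$ is continuous in $T$, and it tends to $\cos(\pi/4)$ as $T\to0$.
It is also positive, because $\mathsf p_t(0,z)>\mathsf p_t(1,z)$ for $z<\frac12$ by the reflection principle.

Let $Y=\sum_{i\le k}\cos(\pi X_t^i)$.
Given $\xi$, its terms are independent with mean $\xi\kappa_t$. Therefore
\begin{equation}\label{eq:info}
 \bE a_t^2\ge\frac{(\bE\,\xi Y)^2}{\bE Y^2}\ge\frac{k^2\kappa_t^2}{k^2\kappa_t^2+k}\ge c\min\{1,\epsilon_t^2\},
 \qquad
 \bE b_t^2\ge c\min\{1,\epsilon_{T-t}^2\},
\end{equation}
where the second bound follows by time reversal.
Both hold for $t\in[t_1,T/2]$, and for $t=T/2$ whatever the value of $T$.

\emph{Step 2: small $\theta$.}
Let $\theta\le\theta_0$, where $\theta_0\le10^{-4}$ is a small constant, and let $t\in[t_1,T/2]$.
Differentiating Bayes' formula for $b_t$ gives $\nabla b_t=\bE[(S_t-\bar v)\zeta\mid X_t]$.
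The signs are independent given $X_t$, so
\[
 v^*-\bar v=\frac{a_t\nabla b_t}{1+a_tb_t},
 \qquad
 \bE_\Pi|v^*-\bar v|^2=\bE\,\frac{a_t^2|\nabla b_t|^2}{1+a_tb_t}\ge\frac12\,\bE a_t^2\;\bE|\nabla b_t|^2 .
\]
Given $\zeta$, the second block of $X_t$ has independent coordinates, whose densities on $[0,1]$ lie between $\frac13$ and $3$.
It therefore satisfies a Poincaré inequality with a universal constant.
Since $\bE[b_t\mid\zeta]=\zeta\,\bE b_t^2$, we obtain
\[
 \bE|\nabla b_t|^2\ge c\,\bE\operatorname{Var}(b_t\mid\zeta)=c\,\bE b_t^2\,(1-\bE b_t^2).
\]
The quantity $\bE|b_t|$ is half the total variation norm of the difference between the two conditional laws of the second block.
By \eqref{eq:product} for $F_t^{x,y}$, it is at most $C\epsilon_{T-t}\le C\sqrt\theta$.
So $\bE b_t^2\le\frac12$ if $\theta_0$ is small enough.

With \eqref{eq:info}, this gives $\bE_\Pi|v^*-\bar v|^2\ge c\,\epsilon_t^2\epsilon_{T-t}^2=c\theta^2$.
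By \eqref{eq:split} and \eqref{eq:window}, we conclude that $\eta\ge c\theta^2\log(1/\theta)$.

\emph{Step 3: $\theta\ge\theta_0$.}
Let $t=T/2$. By preservation of marginals and \eqref{eq:info},
\[
 \KL{\bM^*}{\bP^*}\ge\KL{\Pi_t}{\bP^*_t}=\bE\big[(1+a_tb_t)\log(1+a_tb_t)\big]\ge\tfrac14\,\bE a_t^2\;\bE b_t^2\ge c .
\]
This completes the proof that $\eta\ge c\,\omega(\theta)$.

By Hoeffding's inequality and \eqref{eq:kappa}, the sign of $Y$ differs from $\xi$ with probability at most $e^{-k\kappa_t^2/2}\le e^{-c\theta}$.
The corresponding sum over the second block estimates $\zeta$ equally well.
The two estimates agree with probability at least $1-2e^{-c\theta}$ under $\Pi$, and with probability $\frac12$ under $\bP^*$.
Data processing gives $\KL{\Pi_t}{\bP^*_t}\ge\log2-Ce^{-c\theta}$, with a smaller $c$.
Hence $\eta\ge1-Ce^{-c\theta}$.
For $\theta<\theta_0$ this last bound is trivial once $C$ is large enough.
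\end{proof}

For an unreflected Brownian reference, the signs in this example are again independent under the SB.
The midpoint is Gaussian with mean $(X_0+X_T)/2$ and variance $\sigma^2/4$ in each coordinate.
Its two block averages recover both signs, with error probability at most $Ce^{-cd/\sigma^2}$.
The argument of Step 3 then gives $\eta\to1$ whenever $\sigma^2=o(d)$, as stated after Theorem~\ref{thm:cube}.

\end{document}
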